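\documentclass[pre,onecolumn,amsmath,amssymb]{revtex4-2}

\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Qp}{\mathbb{Q}_p}
\newcommand{\norm}[1]{\Vert #1\Vert_p}

\begin{document}

\title{Infrared asymptotics of the $p$-adic Ginzburg integral for hierarchical neural networks: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Z\'u\~niga-Galindo [arXiv:2610.36400] formulated the Buice--Cowan theory of neural activity on
the hierarchical space $\Qp^N$. For a coupling that decays as $\norm{x}^{-N-\sigma}$, he found
the upper critical dimension $N_c=2\sigma$. The theorem behind this value concerns the one-loop
Ginzburg integral with an ultraviolet cutoff. For a nonnegative, integrable, radial coupling with
such a tail, the integral is finite at zero distance to criticality exactly when $N>2\sigma$. For
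$N<2\sigma$ it diverges as a power of this distance times a log-periodic function. We give a
short, self-contained proof, with the same constants and error terms. A known expansion in balls
turns the symbol of the diffusion operator into a geometric series. One pointwise inequality then
removes the cutoff and the corrections to the power law together. Once the small-momentum form of
the symbol is given, the coupling need only be even, not radial. For radially nonincreasing
couplings, the same expansion gives two-sided bounds on the zero-loop propagator. Like the
original theorem, these results concern zero-loop and one-loop quantities. They do not determine
the critical exponents of the stochastic model.
\end{abstract}

\maketitle

\section{Introduction}

Two features of the cortex motivate the model studied here. Its connections appear to be nested
over many scales~\cite{Sporns2006}, and its activity comes in avalanches whose sizes follow a
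power law, as they would near a phase transition~\cite{BeggsPlenz2003}. The field theory of Buice
and Cowan (B-C)~\cite{BuiceCowan2007} addresses the second feature. It includes a Ginzburg
criterion, according to which mean-field theory can be trusted while a certain one-loop integral
stays small.

Z\'u\~niga-Galindo~\cite{ZG,ZGshort} brought in the first feature by placing the neurons in
$\Qp^N$. His main conclusion is that a coupling with tail $\norm{x}^{-N-\sigma}$ has upper
critical dimension $N_c=2\sigma$, for every $\sigma>0$. In Euclidean space this formula is limited
to $\sigma<2$~\cite{Janssen1999}. Reference~\cite{ZG} reaches it first by formal power counting,
and then proves it in the sense of the Ginzburg criterion. The proved statement consists of
Lemma~2 there, its extension in Sec.~IV~B there, and Lemma~4 there. It is summarized in Eqs.~(4)
and (8)--(10) of Ref.~\cite{ZGshort}. Since no result of Ref.~\cite{ZG} is labeled a theorem, this
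statement is what we mean by its main theorem. It is Theorem~\ref{thm:main} below, and our purpose
is to prove it more simply.

\paragraph*{Ultrametric diffusion and hierarchical random walks.}
Several of our ingredients are known. Writing an isotropic operator as a superposition of averages
over balls is the method of Bendikov, Grigor'yan, Pittet and Woess~\cite{BGP2012,BGPW2014}, and
our Lemma~\ref{lem:balls} is a special case of it. The fact that the zeros of a diffusion symbol
form a group is classical~\cite{BergForst1975}. The condition $N>2\sigma$ corresponds to strong
transience, which Dawson, Gorostiza and Wakolbinger~\cite{DGW2005} studied for hierarchical random
walks. Bendikov, Cygan and Woess~\cite{BCW2019} proved that the return probability of $p$-adic
diffusion oscillates log-periodically. Their Theorem~3.3 treats spectra that follow a power law
only asymptotically. Its proof, like that of Ref.~\cite{ZG}, cuts the sum over levels at an
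auxiliary level and estimates the pieces separately. We know of no proof of
Theorem~\ref{thm:main} with its error terms other than that of Ref.~\cite{ZG}.

\paragraph*{Results and comparison with the original proof.}
Let $A$ be the symbol of the diffusion operator and $A_0$ the pure power law that approximates it.
The main simplification rests on the observation that $(\mu+A_0)/(\mu+A)$ is a weighted mean of
$1$ and $A_0/A$. Adding a distance to criticality $\mu\ge0$ can therefore only reduce the relative
error. The ultraviolet cutoff fits into the same inequality if we replace $A_0/A$ by zero beyond
it. Both error terms of the theorem, and the logarithm in the borderline case, then come from one
geometric sum.

The two preliminary steps also become shorter. The symbol is computed without integrating a
character over a sphere, and its positivity follows from the fact that $p^n\xi\to0$. Isotropy is
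used only to compute the symbol. Table~\ref{tab:comparison} sets the two proofs side by side. Both
compare $A$ with $A_0$, as the statement itself requires.

\begin{table}[t]
\caption{The steps of the original proof and of the proof given here.}
\label{tab:comparison}
\begin{ruledtabular}
\begin{tabular}{lll}
 & Ref.~\cite{ZG} & This paper\\
\hline
Symbol & character integrals over spheres, in three cases & one tail sum, Eq.~\eqref{eq:tailsum}\\
Positivity & analysis of the support of a radial kernel & $A(\xi)=0$ implies $A(p^n\xi)=0$\\
Error terms & auxiliary level and three separate estimates & one inequality, Eq.~\eqref{eq:compare}\\
Kernel, in the last two steps & radial & even\\
\end{tabular}
\end{ruledtabular}
\end{table}

\paragraph*{Organization of the paper.}
Section~\ref{sec:prelim} fixes the notation, and Sec.~\ref{sec:model} states the theorem.
Sections~\ref{sec:linear} and~\ref{sec:critical} contain the whole proof.
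Section~\ref{sec:further} gives some variants and an application to the propagator, which are
proved in Appendices~\ref{app:variants} and~\ref{app:tails}. Section~\ref{sec:discussion} explains
what remains open.

\paragraph*{Mathematical scope.}
No result of Refs.~\cite{ZG,ZGshort} is used in the proofs. We take from those papers only the
definitions of the quantities to be estimated. The path integral that motivates these definitions
is formal, and we make no claim about it.

\section{$p$-adic preliminaries}\label{sec:prelim}

Fix a prime $p$ and an integer $N\ge1$. The norm on $\Qp^N$ is $\norm{x}=\max_i|x_i|_p$, so that
$\norm{px}=p^{-1}\norm{x}$. The balls $B_k=\{\norm{x}\le p^k\}$, $k\in\mathbb Z$, are nested
compact open subgroups. The Haar measure $d^Nx$ gives $B_k$ the volume $p^{kN}$, and hence gives
the sphere $S_k=\{\norm{x}=p^k\}$ the volume $(1-p^{-N})p^{kN}$. A function $g$ is \emph{radial}
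if it is constant on each $S_k$, and we then write $g(p^k)$ for its value there.

Let $\chi_p$ be the standard additive character of $\Qp$, whose kernel is $\mathbb Z_p$. For
$g\in L^1(\Qp^N)$, the Fourier transform $\hat g(\xi)=\int\chi_p(\xi\cdot x)g(x)\,d^Nx$ is
continuous and tends to zero at infinity~\cite{VVZ1994}. We need only one explicit transform, that
of the uniform density on a ball:
\begin{equation}
u_k=p^{-kN}1_{B_k},\qquad \hat u_k=1_{B_{-k}}.
\label{eq:ball}
\end{equation}
Indeed, the mean of a character over a compact group is $1$ if the character is trivial and $0$
otherwise, and $x\mapsto\chi_p(\xi\cdot x)$ is trivial on $B_k$ exactly when
$\norm{\xi}\le p^{-k}$.

\section{The Ginzburg integral of the $p$-adic spike model}\label{sec:model}

In the model of Ref.~\cite{ZG}, spikes decay at rate $\alpha$ and excite other neurons through a
connectivity kernel $w$ and a firing-rate function $f$. Throughout, $w\in L^1(\Qp^N)$ is real and
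even, and $c=f'(0)>0$. Near the silent state, a mode of momentum $\xi$ relaxes at the rate
$\mu+A(\xi)$, where
\begin{equation}
\mu=\alpha-c\,\hat w(0),\qquad
A(\xi)=c\big[\hat w(0)-\hat w(\xi)\big]
=c\int_{\Qp^N}w(x)\big[1-\operatorname{Re}\chi_p(\xi\cdot x)\big]\,d^Nx .
\label{eq:A}
\end{equation}
The Ginzburg criterion asks that the square of the cubic coupling, multiplied by
\begin{equation}
I_2(\mu)=\int_{B_\Lambda}\frac{d^N\xi}{\big(\mu+A(\xi)\big)^2},\qquad \mu\ge0,
\label{eq:I2}
\end{equation}
be small. Here $\Lambda\in\mathbb Z$ is a fixed ultraviolet cutoff. The symbols of interest satisfy
\begin{equation}
A(\xi)=A_0(\xi)\big[1+O(\norm{\xi}^{\delta})\big]\quad(\xi\to0),\qquad
A_0(\xi)=\kappa\norm{\xi}^{\sigma},
\label{eq:H}
\end{equation}
with $\kappa,\sigma,\delta>0$. The function $\norm{\xi}^\sigma$ is the symbol of the
Taibleson--Vladimirov operator.

\begin{theorem}[The threshold $N=2\sigma$]\label{thm:main}
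Let $\sigma,\delta>0$.
\begin{enumerate}
\item[(a)] Suppose that $w$ is radial and that
$w(p^k)=C_wp^{-k(N+\sigma)}[1+O(p^{-k\delta})]$ as $k\to\infty$, with $C_w>0$. Then
Eq.~\eqref{eq:H} holds with
\begin{equation}
\kappa=c\,C_w\,\frac{1-p^{-N-\sigma}}{p^{\sigma}-1}.
\label{eq:kappa}
\end{equation}
If $w(p^k)=C_wp^{-k(N+\sigma)}$ for all $k>r$, with $r\in\mathbb Z$, then $A=A_0$ on $B_{-r}$.
\end{enumerate}
In the remaining parts, $w\ge0$ is any even integrable kernel that satisfies Eq.~\eqref{eq:H}.
\begin{enumerate}
\item[(b)] $A(\xi)>0$ for all $\xi\ne0$.
\item[(c)] $I_2(0)$ is finite exactly when $N>2\sigma$.
\item[(d)] Let $N<2\sigma$, and define $s\in\mathbb R$ by $\mu=\kappa p^{\sigma s}$. As
$\mu\to0^+$,
\begin{equation}
I_2(\mu)=(1-p^{-N})\,\kappa^{-N/\sigma}\mu^{N/\sigma-2}
\Big[\Phi(s)+O\big((\mu/\kappa)^{\delta/\sigma}\big)+O\big(\mu^{2-N/\sigma}\big)\Big],
\label{eq:main}
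\end{equation}
where $\Phi$ is the function of period $1$ given by
\begin{equation}
\Phi(s)=\sum_{k\in\mathbb Z}\frac{p^{(k-s)N}}{\big(1+p^{\sigma(k-s)}\big)^2}.
\label{eq:Phi}
\end{equation}
The first error term is to be multiplied by $|\ln\mu|$ when $N+\delta=2\sigma$, and it can be
omitted when $N+\delta>2\sigma$.
\end{enumerate}
\end{theorem}

\section{Linear response: from the kernel to the symbol}\label{sec:linear}

A ball has a simpler Fourier transform than a sphere, so we expand radial functions in balls, as
in Refs.~\cite{BGP2012,BGPW2014}.

\begin{lemma}[Expansion in balls]\label{lem:balls}
Let $w$ be radial and integrable, and set $m_k=p^{kN}[w(p^k)-w(p^{k+1})]$. Then
$w=\sum_km_ku_k$, both in $L^1$ and at every $x\ne0$, and
\begin{equation}
\hat w(p^{-j})=\sum_{k\le j}m_k,\qquad A(p^{-j})=c\sum_{k>j}m_k .
\label{eq:tailsum}
\end{equation}
\end{lemma}
\begin{proof}
Integrability means $\sum_kp^{kN}|w(p^k)|<\infty$. Hence $\sum_k|m_k|<\infty$, and $w(p^k)\to0$ as
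$k\to\infty$. The series $\sum_km_ku_k$ thus converges in $L^1$, and on $S_j$ it telescopes to
$w(p^j)$. Transform it term by term with Eq.~\eqref{eq:ball}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The hypothesis gives $m_k=C_w(1-p^{-N-\sigma})p^{-k\sigma}+O(p^{-k(\sigma+\delta)})$. Since
$\sum_{k>j}p^{-k\sigma}=p^{-j\sigma}/(p^\sigma-1)$, Eq.~\eqref{eq:tailsum} yields
$A(p^{-j})=\kappa p^{-j\sigma}+O(p^{-j(\sigma+\delta)})$. For an exact tail the error in $m_k$
vanishes for $k>r$, so the error in $A(p^{-j})$ vanishes for $j\ge r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The integrand in Eq.~\eqref{eq:A} is nonnegative. If $A(\xi)=0$, then $\chi_p(\xi\cdot x)=1$ for
almost every $x$ with $w(x)>0$. Raising this to the power $p^n$ gives $A(p^n\xi)=0$ for all
$n\ge0$. But $p^n\xi\to0$, and by Eq.~\eqref{eq:H} the origin is an isolated zero of $A$. Hence
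$\xi=0$.
\end{proof}

\section{Criticality: comparison with the pure power law}\label{sec:critical}

The integral~\eqref{eq:I2} departs from the scale-invariant integral in two ways: it is cut off,
and $A\ne A_0$. We record both in one function, which does not depend on $\mu$:
\begin{equation}
\rho(\xi)=1_{B_\Lambda}(\xi)\,\frac{A_0(\xi)}{A(\xi)},\qquad \xi\ne0 .
\label{eq:rho}
\end{equation}

\begin{lemma}[Uniform comparison]\label{lem:compare}
Let $w\ge0$ satisfy Eq.~\eqref{eq:H}. There is a constant $C$ such that, for all $\mu\ge0$ and
$\xi\ne0$,
\begin{equation}
\bigg|\frac{1_{B_\Lambda}}{(\mu+A)^2}-\frac1{(\mu+A_0)^2}\bigg|
\le\frac{|\rho^2-1|}{(\mu+A_0)^2}
\le C\,\frac{\min\{1,\norm{\xi}^{\delta}\}}{(\mu+A_0)^2}.
\label{eq:compare}
\end{equation}
\end{lemma}
\begin{proof}
Outside $B_\Lambda$ the first inequality is an equality. Inside,
$(\mu+A_0)/(\mu+A)=(\mu+A\rho)/(\mu+A)$ is a weighted mean of $1$ and $\rho$, so its square lies
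between $1$ and $\rho^2$. For the second inequality, Eq.~\eqref{eq:H} gives
$\rho=1+O(\norm{\xi}^\delta)$ near the origin. Away from the origin $\rho$ is bounded, because
$B_\Lambda$ is compact and $A$ is continuous and positive there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
We have $I_2(0)=\int\rho^2A_0^{-2}\,d^N\xi$, where $\rho$ is bounded, vanishes outside $B_\Lambda$
and tends to $1$ at the origin. So $I_2(0)$ is finite exactly when
$\sum_{k\le0}p^{k(N-2\sigma)}$ is.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
On $S_k$ we have $\mu+A_0=\kappa(p^{\sigma s}+p^{\sigma k})$. Summing over spheres gives the main
term exactly:
\begin{equation}
J(\mu):=\int_{\Qp^N}\frac{d^N\xi}{(\mu+A_0)^2}=(1-p^{-N})\,\kappa^{-2}p^{s(N-2\sigma)}\,\Phi(s).
\label{eq:J}
\end{equation}
The series~\eqref{eq:Phi} converges because $0<N<2\sigma$, and a shift of $k$ shows that it has
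period $1$.

Now let $s\le-1$ and put $\gamma=N+\delta-2\sigma$. Integrating Eq.~\eqref{eq:compare}, with
$\mu+A_0\ge\kappa p^{\sigma\max\{k,s\}}$ on $S_k$, gives
\begin{equation}
|I_2(\mu)-J(\mu)|\le\frac{C}{\kappa^2}\sum_{k\in\mathbb Z}
p^{\,kN+\delta\min\{k,0\}-2\sigma\max\{k,s\}}
=O\Big(\sum_{s\le k\le0}p^{k\gamma}\Big).
\label{eq:error}
\end{equation}
The last step holds because the summand equals $p^{k\gamma}$ for $s\le k\le0$ and decays
geometrically on leaving this range, with ratio $p^{-N-\delta}$ to the left and $p^{N-2\sigma}$ to
the right. The last sum is $O(p^{s\gamma})$, $O(|s|)$ or $O(1)$ according as $\gamma<0$,
$\gamma=0$ or $\gamma>0$. Divide by the prefactor
$\kappa^{-2}p^{s(N-2\sigma)}=\kappa^{-N/\sigma}\mu^{N/\sigma-2}$. The three bounds become
$O((\mu/\kappa)^{\delta/\sigma})$, $O((\mu/\kappa)^{\delta/\sigma}|\ln\mu|)$ and
$O(\mu^{2-N/\sigma})$, as claimed.
\end{proof}

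\paragraph*{Meaning of the error terms.}
The two error terms of Eq.~\eqref{eq:main} are the two ends of the last sum in
Eq.~\eqref{eq:error}. The end $k=s$ corresponds to the diffusion length
$(\kappa/\mu)^{1/\sigma}$, and the end $k=0$ to the microscopic scale. The logarithm appears when
all the levels between them contribute equally to the bound.

\section{Further consequences}\label{sec:further}

\subsection{Cutoff, marginal dimension and anisotropy}

The first two items below are the supplementary remarks that follow Lemma~4 of Ref.~\cite{ZG}. The
third covers the marginal dimension. The fourth allows anisotropic leading terms, such as the
elliptic symbols mentioned in Remark~2 of that paper.

\begin{proposition}[Variants]\label{prop:variants}
Let $w\ge0$ be even and integrable.
\begin{enumerate}
\item In Theorem~\ref{thm:main}(d), only the constant in the second error term need depend on
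$\Lambda$, and it is $O(p^{\Lambda N})$ as $\Lambda\to\infty$. If $A=A_0$ near the origin, the
first error term can be omitted.
\item If $N<2\sigma$ and Eq.~\eqref{eq:H} is weakened to $A/A_0\to1$ as $\xi\to0$, then
Eq.~\eqref{eq:main} holds with $o(1)$ in place of the two error terms.
\item If $N=2\sigma$ and Eq.~\eqref{eq:H} holds, then, as $\mu\to0^+$,
\begin{equation}
I_2(\mu)=\frac{1-p^{-N}}{\kappa^2\sigma\ln p}\,\ln\frac{\kappa}{\mu}+O(1).
\label{eq:marginal}
\end{equation}
\item Suppose that Eq.~\eqref{eq:H} holds with $A_0$ replaced by a continuous positive function
$H$ on $\Qp^N\smallsetminus\{0\}$ such that $H(p\xi)=p^{-\sigma}H(\xi)$. Then parts (b) and (c) of
Theorem~\ref{thm:main} remain true. For $N<2\sigma$, $\mu^{2-N/\sigma}I_2(\mu)$ is a function of
$\ln\mu$ with period $\sigma\ln p$, up to errors of the same orders as in part (d).
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:variants}.

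\subsection{Propagator and correlations}

Reference~\cite{ZG} also proves that the zero-loop propagator is asymptotically proportional to
$w$ at large distance, for positive, radially nonincreasing $w$ [part 3 of Proposition~4 there].
That proof splits a convolution into three regions, runs an induction on the number of factors and
applies dominated convergence. With Lemma~\ref{lem:balls}, the mean value theorem suffices, and it
gives bounds at every distance.

\begin{proposition}[Functions of the kernel]\label{prop:tails}
Let $w\ge0$ be radial, integrable and radially nonincreasing, and put $w_0=\hat w(0)$. Let
$\Psi(z)=\sum_{n\ge1}b_nz^n$ have coefficients $b_n\ge0$ and radius of convergence larger than
$w_0$. Set $K=\sum_{n\ge1}b_nw^{\star n}$, where $w^{\star n}$ is the $n$th convolution power, so
that $\hat K=\Psi(\hat w)$. Then, for $\norm{x}=p^j$,
\begin{equation}
\Psi'\big(\hat w(p^{1-j})\big)\,w(x)\le K(x)\le\Psi'(w_0)\,w(x).
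\label{eq:tails}
\end{equation}
In particular, if $w>0$, then $K(x)/w(x)\to\Psi'(w_0)$ as $\norm{x}\to\infty$.
\end{proposition}

The proof is in Appendix~\ref{app:tails}. On the real line, limits of this form go back to Chover,
Ney and Wainger~\cite{CNW1973}. For kernels as in the proposition, two cases are of interest.
\begin{itemize}
\item \emph{Propagator.} For $t>0$, the propagator $\Delta(\cdot,t)$ has Fourier transform
$e^{-t(\mu+A)}=e^{-\alpha t}[1+\Psi(\hat w)]$, with $\Psi(z)=e^{ctz}-1$. Hence
$\Delta=e^{-\alpha t}K$ away from the origin, and for $\norm{x}=p^j$,
\begin{equation}
e^{-tA(p^{1-j})}\,ct\,e^{-\mu t}w(x)\le\Delta(x,t)\le ct\,e^{-\mu t}w(x).
\end{equation}
\item \emph{Correlations.} In Sec.~X~D of Ref.~\cite{ZG}, the stationary correlation at activity
$a_*>0$ and gain $c_*>0$ has Fourier transform $\Psi(\hat w)$, with
$\Psi(z)=c_*a_*z/(\alpha-c_*z)$. If $\mu_*=\alpha-c_*w_0>0$ and $w>0$, this correlation is
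asymptotic to $\alpha c_*a_*w(x)/\mu_*^2$. This confirms the tail obtained there by a first-order
expansion.
\end{itemize}

\section{Discussion and open problems}\label{sec:discussion}

\paragraph*{Where the geometry enters.}
Apart from the volumes of the spheres, the proof uses two properties of $\Qp^N$. The balls are
subgroups, which makes the symbol a tail sum. The integer multiples $p^n\xi$ tend to zero, which
extends the positivity of the symbol from small momenta to all momenta. The weighted-mean
inequality of Lemma~\ref{lem:compare} uses no geometry.

\paragraph*{Beyond one loop.}
Theorem~\ref{thm:main} locates the dimension at which the one-loop integral begins to diverge. It
does not show that the spike model has mean-field exponents for $N>2\sigma$, or different ones for
$N<2\sigma$. In Refs.~\cite{ZG,ZGshort} these predictions rest on power counting and simulations,
and they are not proved here either. A proof would require control of the interacting propagator
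at the true critical point.

\appendix

\section{Proof of Proposition~\ref{prop:variants}}\label{app:variants}

(1) Apply Theorem~\ref{thm:main}(d) with $\Lambda=0$. Passing to another cutoff changes $I_2$ by
an integral over a compact set on which $A>0$. This change is bounded uniformly in $\mu$, so it
belongs to the second error term. Since $A$ is continuous, positive away from the origin and tends
to $c\hat w(0)>0$ at infinity, $a=\inf_{\norm{\xi}>1}A(\xi)$ is positive. For $\Lambda>0$ the
change is at most $a^{-2}p^{\Lambda N}$. If $A=A_0$ near the origin, Eq.~\eqref{eq:H} holds for
every $\delta$, and we take $\delta>2\sigma-N$.

(2) The proofs of Theorem~\ref{thm:main}(b) and of the first inequality in
Eq.~\eqref{eq:compare} are unchanged, and $\rho$ is still bounded and tends to $1$ at the origin.
Thus $|I_2/J-1|$ is at most the mean of $|\rho^2-1|$ with respect to the probability density
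$(\mu+A_0)^{-2}/J(\mu)$. As $\mu\to0^+$, $J(\mu)\to\infty$, while the integral of
$(\mu+A_0)^{-2}$ outside any fixed $B_k$ stays bounded. The density therefore concentrates at the
origin, and $I_2/J\to1$. The claim follows because $\Phi$, being continuous and periodic, is
bounded.

(3) Integrate Eq.~\eqref{eq:compare} over $B_\Lambda$ only. Its right-hand side is at most
$C\kappa^{-2}\norm{\xi}^{\delta-N}$, which is integrable there. Hence
\begin{equation*}
I_2(\mu)=(1-p^{-N})\,\kappa^{-2}\sum_{k\le\Lambda}\big(1+p^{\sigma(s-k)}\big)^{-2}+O(1).
\end{equation*}
The summand differs from the indicator of $k\ge s$ by at most $2p^{-\sigma|k-s|}$. The sum is
therefore $|s|+O(1)$, and $|s|=\ln(\kappa/\mu)/(\sigma\ln p)$.

(4) By compactness of $S_0$ and the scaling relation, $H(\xi)/\norm{\xi}^\sigma$ lies between two
positive constants. The proofs of parts (b) and (c), of Lemma~\ref{lem:compare} and of
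Eq.~\eqref{eq:error} then apply with $H$ in place of $A_0$ and $\kappa=\min_{S_0}H$. For the main
term $J_H(\mu)=\int(\mu+H)^{-2}d^N\xi$, the substitution $\xi\mapsto p\xi$ gives
$J_H(p^{-\sigma}\mu)=p^{2\sigma-N}J_H(\mu)$. Thus $\mu^{2-N/\sigma}J_H(\mu)$ is invariant under
$\mu\mapsto p^{-\sigma}\mu$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:tails}}\label{app:tails}

Since $w$ is nonincreasing, the coefficients $m_k$ of Lemma~\ref{lem:balls} are nonnegative. Their
partial sums $M_k=\hat w(p^{-k})$ increase from $0$ to $w_0$. The balls are nested subgroups, so
$u_i\star u_k=u_{\max\{i,k\}}$. Expand $w^{\star n}$ and collect the terms whose largest index is
$k$. As in Refs.~\cite{BGP2012,BGPW2014}, this gives
\begin{equation*}
w^{\star n}=\sum_k\big(M_k^n-M_{k-1}^n\big)u_k,\qquad
K=\sum_k\big[\Psi(M_k)-\Psi(M_{k-1})\big]u_k .
\end{equation*}
All terms are nonnegative, so these identities hold at every $x\ne0$ by Tonelli's theorem. For
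$\norm{x}=p^j$, only the terms with $k\ge j$ contribute. Since $\Psi'$ is nondecreasing on
$[0,w_0]$, the mean value theorem places each of these brackets between $\Psi'(M_{j-1})m_k$ and
$\Psi'(w_0)m_k$. Summing, with $\sum_km_ku_k(x)=w(x)$, gives Eq.~\eqref{eq:tails}. The limit
follows from $M_{j-1}\to w_0$. \hfill$\square$

\end{document}
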